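\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\one}{\mathbf{1}}

\title{Strong Hardness and Price Precision of\\ Equal-Income Equilibria for Three Additive Buyers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the competitive equilibrium from equal incomes for $m$ indivisible goods and a fixed number $n$ of additive buyers whose values are integers polynomial in $m$. Earlier hardness results for this equilibrium need either many buyers or exponentially large values. We show that for every fixed $n\ge 3$, deciding whether an equilibrium exists is NP-complete with polynomially bounded values. We also construct such markets that have equilibria, but only at prices whose common denominator is $2^{\Omega(m)}$. Both results hold when the buyers agree on the value of all goods but two. With two buyers, or with a single disputed good, polynomial time and polynomial denominators suffice. Finally, for fixed $n\ge3$ and arbitrary additive values, finding an equilibrium with approximately optimal bundles when an exact one exists admits a PTAS, but no FPTAS unless P${}={}$NP.
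\end{abstract}

\section{Introduction}

Since the work of Foley~\cite{Fol67} and Varian~\cite{Var74}, economists have had a standard recipe for dividing resources fairly: hand every participant the same amount of artificial money and look for prices that clear the market. The outcome is called a \emph{competitive equilibrium from equal incomes} (CEEI). If the goods cannot be divided, such prices may not exist, and one would like to recognize the markets where they do.

Bouveret and Lema\^{\i}tre~\cite{BL16} raised this question for additive valuations. Br\^anzei, Hosseini, and Miltersen~\cite{BHM15} proved that existence is NP-hard, by a reduction with an unbounded number of buyers. They also proved coNP-hardness when the allocation, the prices, or both are prescribed, by reductions from \textsc{Subset-Sum} and \textsc{Partition}, and they noted that equilibrium prices can be taken rational. Aziz~\cite{Aziz15} showed weak NP-hardness for two buyers and strong NP-hardness for an unbounded number. Babaioff, Nisan, and Talgam-Cohen~\cite{BNT21} showed that two additive buyers have an equilibrium whenever they have a proportional allocation. Hardness is also known in other models, namely exchange economies with endowments~\cite{DPS03} and Budish's approximate equilibrium for combinatorial preferences~\cite{B11,OPR14}.

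The reductions in~\cite{BHM15,Aziz15} use either many buyers or very large numbers. Many division problems have neither: think of a few heirs who each spread a modest number of points over the contents of a house. In this regime the familiar fairness notions are tractable, because a dynamic program can list all attainable tables of the values that the buyers assign to one another's bundles. For example, the existence of an envy-free and Pareto optimal allocation is $\Sigma_2^p$-complete for a constant number of agents, and yet this program decides it in pseudo-polynomial time (see Bu and Tao~\cite{BT26}). Likewise, minimizing envy has an FPTAS for a fixed number of agents~\cite{NR14}. One may hope to complement the hardness results of~\cite{BHM15} with algorithms of this kind, and to sharpen rational prices to prices with small denominators.

In this paper we show that both hopes fail from three buyers on. For every fixed $n\ge 3$, the existence of a CEEI is NP-complete with values written in unary (Theorem~\ref{thm:hard}). Consequently, if we relax only the optimality of the bundles, there is no FPTAS unless P${}={}$NP, although there is a PTAS (Theorem~\ref{thm:ptas}). Unconditionally, there are markets with $n$ buyers and polynomially bounded values in which each budget must be split into exponentially many tokens before an equilibrium can be expressed (Theorem~\ref{thm:tokens}). In all our hard markets the buyers disagree about just two goods, and envy-free allocations exist and are all Pareto optimal. Neither the three buyers nor the two goods can be reduced (Theorem~\ref{thm:easy}).

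Our starting point is the last proof in~\cite{BHM15}, where a prescribed bundle cannot be priced if it contains a subset of a target weight. With small numbers, such a subset is easy to detect in a given bundle. What remains hard is to \emph{choose} a large bundle that has none. To force this choice on the market, we slightly perturb a common valuation whose equal partitions are tightly controlled, a method used for maximin shares by Kurokawa, Procaccia, and Wang~\cite{KPW18}. We also use the standard encoding of graphs by Sidon sets~\cite{ET41}. Forcing exponential growth by a chain of strict inequalities is familiar from threshold logic (see~\cite{Has94}). Here the difficulty is to do so while the values themselves stay small.

\section{Competitive Equilibrium from Equal Incomes}

A market $\mathcal M=(N,M,v)$ has buyers $N=[n]=\{1,\dots,n\}$, with $n\ge2$, and a set $M$ of $m$ indivisible goods. For a function $f$ on goods we write $f(S)=\sum_{j\in S}f(j)$, and $\one_S$ is the indicator of $S$. Buyer $i$ has an additive valuation $v_i\ge 0$. We assume that each buyer values some good positively and that each good is valued positively by some buyer. Values are integers unless stated otherwise, and $V=\max_i v_i(M)$. A good is \emph{disputed} if two buyers value it differently.

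An \emph{allocation} $x=(x_1,\dots,x_n)$ is a partition of $M$. It is \emph{envy-free} if $v_i(x_i)\ge v_i(x_k)$ for all $i,k$, and \emph{proportional} if $v_i(x_i)\ge v_i(M)/n$ for all $i$. It is \emph{Pareto optimal} if no allocation is as good for every buyer and better for one.

\begin{definition}[Equilibrium]
An allocation $x$ and prices $p\in\mathbb R^M_{\ge0}$ form an \emph{equilibrium} (a CEEI) if, for every buyer $i$:
\begin{itemize}
\item $p(x_i)=1$;
\item $p(S)>1$ for every $S\subseteq M$ with $v_i(S)>v_i(x_i)$.
\end{itemize}
They form an \emph{$\varepsilon$-equilibrium} if the second condition is imposed only when $v_i(S)>(1+\varepsilon)v_i(x_i)$.
\end{definition}

The definition in~\cite{BHM15} also lets goods of price zero stay unsold. This makes no difference, since they can be handed to any buyer. An equilibrium allocation is envy-free, and hence proportional.

\begin{definition}[Denominator and Margin]
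Prices $p$ have \emph{denominator} $Q\in\mathbb N$ if $Qp$ is integral. The \emph{margin} of an equilibrium $(x,p)$ is the minimum of $p(S)-1$ over all $i$ and $S$ with $v_i(S)>v_i(x_i)$.
\end{definition}

An equilibrium with denominator $Q$ can be run by giving $Q$ tokens to each buyer. Its margin is at least $1/Q$. Table~\ref{tab} collects our results on exact equilibria.

\begin{table}[h]
\centering
\begin{tabular}{||l||c|c||}
\hline\hline
 & \begin{tabular}{c}\textbf{Two buyers, or at most}\\ \textbf{one disputed good}\end{tabular}
 & \begin{tabular}{c}\textbf{Three or more}\\ \textbf{buyers}\end{tabular}\\
\hline\hline
Existence, given $\mathcal M$ & P & NP-complete\\ \hline
Existence, given $\mathcal M$ and $x$ & P & P\\ \hline
Worst-case denominator & at most $V^2$ & $2^{\Omega(m)}$ and $2^{O(m\log m)}$\\
\hline\hline
\end{tabular}
\caption{Additive markets with a fixed number of buyers and $V$ polynomial in $m$. Both lower bounds hold with two disputed goods.}
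\label{tab}
\end{table}

\section{Tractable Cases}

With small values, pricing a given allocation is easy. The proof is a routine use of the natural linear program.

\begin{theorem}\label{thm:lp}
Given a market $\mathcal M$, an allocation $x$, and rational thresholds $\theta_1,\dots,\theta_n$, one can decide in time polynomial in $V$ and the input length whether there is $p\ge0$ such that, for all $i$, we have $p(x_i)=1$ and $p(S)>1$ whenever $v_i(S)>\theta_i$. If so, one can find such prices with denominator at most $(m+1)^{(m+1)/2}$ in the same time.
\end{theorem}
\begin{proof}
Maximize $\sigma\in[0,1]$ subject to $p\ge0$, $p(x_i)=1$, and $p(S)\ge1+\sigma$ whenever $v_i(S)>\theta_i$. The required prices exist exactly when this program is feasible with a positive optimum. The knapsack dynamic program finds a cheapest set of value above $\theta_i$ with $O(mV)$ arithmetic operations. This is a separation oracle, so the ellipsoid method~\cite{GLS88} finds an optimal vertex or detects infeasibility. All coefficients are $0$ or $\pm1$, so Cramer's rule and Hadamard's inequality give the bound on the denominator.
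\end{proof}

Taking $\theta_i=v_i(x_i)$ gives the second row of Table~\ref{tab}. Next we treat the two cases in which envy-freeness settles existence. The two-buyer argument is that of~\cite{BNT21}. We repeat it because they assume strict preferences, and because we need the denominator. The other case extends an observation of~\cite{BL16} on identical valuations.

\begin{theorem}\label{thm:easy}
Given a market with two buyers or with at most one disputed good, an equilibrium exists if and only if an envy-free allocation exists. In that case there is an equilibrium with denominator at most $V^2$. For fixed $n$, one can find it, or decide that there is none, in time polynomial in $m$ and $V$.
\end{theorem}
\begin{proof}
By adding the goods one at a time, we can list the at most $(V+1)^{n^2}$ attainable matrices $(v_i(x_k))_{i,k}$, with an allocation for each. If none is envy-free, there is no equilibrium. Otherwise let $x$ be an envy-free allocation with the largest sum of utilities.

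\emph{Case 1: two buyers.} Here envy-freeness coincides with proportionality, which Pareto improvements preserve. Thus $x$ is Pareto optimal. Put $\alpha=v_1(x_1)-v_1(x_2)\ge0$ and $\beta=v_2(x_2)-v_2(x_1)\ge0$. Let $\pi=\beta v_1+\alpha v_2$, or $\pi=v_1$ if $\alpha=\beta=0$. Then $0<\pi(x_1)=\pi(x_2)\le V^2$, and we set $p=\pi/\pi(x_1)$. Suppose $v_1(S)>v_1(x_1)$. Since $(S,M\setminus S)$ does not dominate $x$, we also have $v_2(S)>v_2(x_1)$, so $p(S)>1$. The argument for buyer $2$ is symmetric.

\emph{Case 2: the buyers share a valuation $u$ on $M\setminus\{g\}$.} Say $g\in x_1$. Envy-freeness gives $u(x_2)=\dots=u(x_n)=U$ for some $0<U\le V$, and $u(x_1\setminus\{g\})\le U$. Set $p=u/U$ outside $g$, and $p(g)=1-u(x_1\setminus\{g\})/U$. For every buyer, an affordable set without $g$ is no better than $x_2$, and an affordable set with $g$ is no better than $x_1$. As nobody is envious, $(x,p)$ is an equilibrium.
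\end{proof}

\section{Markets with Two Disputed Goods}

Both lower bounds use markets that lie just outside Theorem~\ref{thm:easy}.

\begin{definition}[Near-Unanimous Market]
A market with positive integer values is \emph{near-unanimous} if:
\begin{itemize}
\item buyers $2,\dots,n$ have the same valuation, and that of buyer $1$ differs from it on exactly two goods;
\item envy-free allocations exist, and all of them are Pareto optimal.
\end{itemize}
\end{definition}

Our markets are built around a fixed \emph{core} $G$ of fourteen goods, divided into three classes:
\[
A=\{a_1,\dots,a_4\},\qquad B=\{b_1,\dots,b_4\},\qquad C=\{c_{kl}:1\le k<l\le4\}.
\]
We write $c_{lk}=c_{kl}$. For $k\in[4]$, let $P_k=\{a_k,b_k\}\cup\{c_{kl}:l\ne k\}$. Then
\begin{equation}\label{eq:cover}
\one_{P_1}+\one_{P_2}+\one_{P_3}+\one_{P_4}=\one_A+\one_B+2\cdot\one_C .
\end{equation}
Call $A,B,C,P_1,\dots,P_4$ the \emph{patterns}. Each $P_k$ meets every pattern, so $\{A,B,C\}$ is the only partition of $G$ into patterns.

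\begin{lemma}\label{lem:core}
The core has the following properties.
\begin{enumerate}
\item[(i)] If $\pi_1+\dots+\pi_4=\alpha+\beta+2\gamma$, there is $f:G\to\mathbb R$ with $f(A)=\alpha$, $f(B)=\beta$, $f(C)=\gamma$, and $f(P_k)=\pi_k$ for all $k$. If the seven numbers are integers in $[0,W]$, then $f$ can be taken integral with $\sum_{g\in G}|f(g)|\le9W$.
\item[(ii)] There are positive integer weights $h$ on $G$ and an integer $H$ such that $h(S)=H$ if and only if $S$ is a pattern.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Set $f(c_{12})=\gamma$, $f(b_1)=\beta$, $f(a_1)=\pi_1-\beta-\gamma$, $f(a_2)=\pi_2-\gamma$, $f(a_3)=\pi_3$, $f(a_4)=\pi_4$, and $f=0$ elsewhere.

(ii) Let $\rho$ be $3$ on $A\cup B$ and $2$ on $C$. Every pattern $S$ has $\rho(S)=12$, and its indicator $\chi$ satisfies
\begin{equation}\label{eq:diff}
\chi(a_k)-\chi(a_l)=\chi(b_k)-\chi(b_l)=\chi(c_{kr})-\chi(c_{lr})
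\qquad\text{for distinct }k,l,r\in[4].
\end{equation}
Conversely, suppose $S\subseteq G$ has these two properties, and let $K=\{k:a_k\in S\}$. If $|K|\in\{0,4\}$, then \eqref{eq:diff} makes $\chi$ constant on each class, so $S$ is $A$, $B$, or $C$. Otherwise, for $k\in K$, $l\notin K$, and $r\ne k,l$, we get $b_k,c_{kr}\in S$ and $b_l,c_{lr}\notin S$. There are three cases:
\begin{itemize}
\item If $K=\{k\}$, then $S=P_k$.
\item If $K=[4]\setminus\{l\}$, then $S=G\setminus P_l$ and $\rho(S)=24$, a contradiction.
\item If $|K|=2$, say $K=\{1,2\}$, then $(k,l,r)=(1,3,4)$ gives $c_{14}\in S$, while $(2,4,1)$ gives $c_{14}\notin S$, a contradiction.
\end{itemize}
Now write \eqref{eq:diff} as eighteen equations $\varphi_\tau(S)=0$, for $0\le\tau\le17$: six compare $A$ with $B$, and twelve compare $A$ with $C$. Each vector $\varphi_\tau$ has two entries $1$, two entries $-1$, and zeros elsewhere. Define
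\[
h=3^{18}\rho+\sum_{\tau=0}^{17}3^\tau\varphi_\tau,\qquad H=12\cdot3^{18}.
\]
Then $h>0$. If $\tau$ is the first index with $\varphi_\tau(S)\ne0$, then $3^{\tau+1}$ does not divide $h(S)-H$, because $|\varphi_\tau(S)|\le2$. Hence $h(S)=H$ exactly when \eqref{eq:diff} holds and $\rho(S)=12$.
\end{proof}

The numbers $h$ and $H$ are absolute constants, which we have not tried to minimize. From now on, let $d$ be $1$ on $c_{12}$, $-1$ on $c_{34}$, and $0$ on every other good.

\begin{example}
Let the goods be $G$, and let $v_1=2h+d$ and $v_2=v_3=2h-d$. A proportional allocation must consist of $A$, $B$, and $C$, each worth $2H$ to everybody. Buyer $1$ would prefer $P_1$ or $P_2$, and the others would prefer $P_3$ or $P_4$. By \eqref{eq:cover}, if each class costs $1$, then these four sets cost exactly $4$ together. One of them is affordable, so there is no equilibrium.
\end{example}

This example fails only through an equality. We now attach further goods whose prices can tip the balance.

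Let $J$ be a nonempty set with positive integer weights $w$, and let $W=w(J)$. Let $t,s_1,\dots,s_4$ be numbers, each equal to the weight of some subset of $J$, such that
\[
s_1+s_2+s_3+s_4=W+t .
\]
We call $(J,w,t,s)$ a \emph{weight system}. For $q\in\mathbb R^J$ and $Y\subseteq J$, define
\[
\mu_q(z)=\min\{q(S):S\subseteq J,\ w(S)=z\},\qquad
\Delta(q,Y)=\sum_{k=1}^4\mu_q(s_k)-q(J)-q(Y).
\]

\begin{lemma}\label{lem:transfer}
Fix $n\ge3$. Given a weight system, one can construct in polynomial time a near-unanimous market with $n$ buyers, $|J|+n+11$ goods including those of $J$, and $V=O(W)$, such that:
\begin{enumerate}
\item[(a)] if $(x,p)$ is an equilibrium with margin $\sigma$, then $\Delta(p,Y)\ge4\sigma>0$ for some $Y\subseteq J$ with $w(Y)=t$;
\item[(b)] if $\Delta(q,Y)>0$ for some $q\in\mathbb R^J$ and some $Y\subseteq J$ with $w(Y)=t$, then an equilibrium exists.
\end{enumerate}
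\end{lemma}
\begin{proof}
Take $f$ from Lemma~\ref{lem:core}(i), with $(\alpha,\beta,\gamma)=(0,W-t,t)$ and $\pi_k=s_k$. The goods are $G$, $J$, and $n-3$ \emph{spare} goods. Put $U=20WH$, and define
\[
u=20Wh-f\ \text{ on }G,\qquad u=w\ \text{ on }J,\qquad u=U\ \text{ on each spare good}.
\]
These are positive integers, and $u(M)=nU$ because $f(G)=W$. The valuations are
\[
v_1=2u+d,\qquad v_2=\dots=v_n=2u-d .
\]
Thus $v_i(M)=2nU=O(W)$ for every $i$.

\medskip\noindent\textsc{Tight sets.} Call a set \emph{tight} if its $u$-weight is $U$. For $P\subseteq G$ and $S\subseteq J$,
\[
u(P\cup S)-U=20W\,(h(P)-H)+w(S)-f(P),
\]
and $|w(S)-f(P)|\le10W$. So $P\cup S$ is tight exactly when $P$ is a pattern and $w(S)=f(P)$. The only other tight sets are the single spare goods.

A set of $u$-weight below $U$ is worth less than $2U$ to everybody, and a set of $u$-weight above $U$ is worth more than $2U$ to everybody. A tight set with pattern $P_1$ or $P_2$ is worth $2U+1$ to buyer $1$, and one with pattern $P_3$ or $P_4$ is worth $2U+1$ to buyer $2$. Every other tight set is worth $2U$ to everybody.

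\medskip\noindent\textsc{Proportional allocations.} In a proportional allocation all bundles have $u$-weight at least $U$, so all are tight. Their patterns partition $G$. Hence the bundles are, in some order, the single spare goods and
\begin{equation}\label{eq:bundles}
A,\qquad B\cup(J\setminus Y),\qquad C\cup Y,\qquad\text{where }Y\subseteq J\text{ and }w(Y)=t .
\end{equation}
Such allocations exist, and in each of them all bundles are worth $2U$ to all buyers. They are therefore exactly the envy-free allocations. They are Pareto optimal, since an improvement would be proportional and would have the same utilities. So the market is near-unanimous.

\medskip\noindent\textsc{Part} (a). The allocation has the form \eqref{eq:bundles}. Each tight set with a pattern $P_k$ costs at least $1+\sigma$, that is, $p(P_k)+\mu_p(s_k)\ge1+\sigma$. Summing over $k$ and using \eqref{eq:cover},
\[
p(A)+p(B)+2p(C)+\sum_k\mu_p(s_k)\ge4+4\sigma .
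\]
The budget constraints for the bundles in \eqref{eq:bundles}, with the third counted twice, give
\[
p(A)+p(B)+2p(C)+p(J)+p(Y)\le4 .
\]
Subtracting proves (a).

\medskip\noindent\textsc{Part} (b). Let $\Delta=\Delta(q,Y)$. Extend $q$ by zero to the spare goods, and to $G$ so that
\[
q(A)=0,\quad q(B)=-q(J\setminus Y),\quad q(C)=-q(Y),\quad q(P_k)=\Delta/4-\mu_q(s_k).
\]
Lemma~\ref{lem:core}(i) allows this, as both sides of its hypothesis equal $-q(J)-q(Y)$. Allocate as in \eqref{eq:bundles}, and set $p=u/U+\lambda q$. For sufficiently small $\lambda>0$, all prices are positive and all sets of $u$-weight above $U$ cost more than $1$. Each allocated bundle costs exactly $1$. Each tight set with a pattern $P_k$ costs at least $1+\lambda\Delta/4$. No other set is worth more than $2U$ to anybody, so this is an equilibrium.
\end{proof}

Part (a) used only $p(x_i)\le1$. Our lower bounds therefore also hold when all goods are allocated but buyers may leave money unspent, as in~\cite{BL16,Aziz15}.

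\section{Deciding Existence}

\begin{theorem}\label{thm:hard}
Fix $n\ge3$. Given a market with $n$ additive buyers and values written in unary, it is NP-complete to decide whether an equilibrium exists. Hardness holds for near-unanimous markets with $V=O(m^5\log m)$. Under the Exponential Time Hypothesis, no algorithm decides existence for these markets in time $2^{o(m)}$.
\end{theorem}
\begin{proof}
For membership in NP, guess the allocation and apply Theorem~\ref{thm:lp}. For hardness, we reduce from \textsc{Vertex Cover}:
\begin{quote}
\emph{Given a graph with vertex set $[\nu]$ and edge set $E\ne\emptyset$, and a positive integer $\kappa\le\nu$, is there a set of at most $\kappa$ vertices that meets every edge?}
\end{quote}

\noindent\textsc{Encoding the graph.} Let $J_0=[\nu]\cup E$, $\ell=|J_0|$, $R=3\nu^3$, and $D=10\ell R$. For a vertex $i$, put $o_i=R+2\nu i^2+i$, so that $R<o_i\le2R$. For $i\ne j$ we have $i+j<2\nu$, so the sum $o_i+o_j$ determines $i+j$ and $i^2+j^2$, and hence the pair $\{i,j\}$. Define
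\[
w(i)=D+o_i\ \text{ for a vertex }i,\qquad w(ij)=D-o_i-o_j\ \text{ for an edge }ij .
\]
Every $S\subseteq J_0$ satisfies
\begin{equation}\label{eq:card}
\bigl|\,w(S)-|S|D\,\bigr|\le4R\ell<D/2 .
\end{equation}
Let $T=3D$. A subset of $J_0$ of weight $T$ has three elements, whose offsets from $D$ sum to zero. This sum is positive for three vertices, and negative if there are at least two edges. So the subsets of weight $T$ are exactly the triples $\{i,j,ij\}$ with $ij\in E$.

Call a set \emph{$T$-free} if it has no subset of weight $T$. The graph has a vertex cover of size at most $\kappa$ if and only if some $Z\subseteq J_0$ with $|Z|\le\kappa$ meets all these triples, since an edge in $Z$ can be replaced by one of its endpoints. Let $W_0=w(J_0)$ and $t_0=W_0-\kappa D-D/2$. By \eqref{eq:card}, $t_0>0$, and $|Z|\le\kappa$ is equivalent to $w(J_0\setminus Z)\ge t_0$. So the cover exists if and only if $J_0$ has a $T$-free subset of weight at least $t_0$.

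\medskip\noindent\textsc{Making the weight exact.} Let $r$ be least with $2^r>W_0$. Obtain $J$ from $J_0$ by adding, for each $0\le i<r$, two \emph{fillers} of weights $2^{r+1}$ and $2^{r+1}+2^i$. Fillers weigh more than $T$, so they do not affect $T$-freeness. Put
\[
t=r\,2^{r+1}+t_0+2^r-1 .
\]
If $w(Y)=t$, then reducing modulo $2^{r+1}$ gives $w(Y\cap J_0)+y=t_0+2^r-1$ for some $0\le y\le 2^r-1$. Hence $w(Y\cap J_0)\ge t_0$. Conversely, let $Y_0\subseteq J_0$ have weight at least $t_0$. Then $y=t_0+2^r-1-w(Y_0)$ lies in $[0,2^r-1]$. Taking one filler from each pair, according to the bits of $y$, extends $Y_0$ to a set of weight $t$. So the cover exists if and only if $J$ has a $T$-free subset of weight exactly $t$.

\medskip\noindent\textsc{The market.} Let $W=w(J)$ and $s=(T,\,t-T,\,W,\,0)$. Extending $Y_0=J_0$ gives a set of weight $t$ that contains a triple of weight $T$. Thus $(J,w,t,s)$ is a weight system, and we apply Lemma~\ref{lem:transfer} to it. Since $\mu_q(W)=q(J)$ and $\mu_q(0)=0$,
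\[
\Delta(q,Y)=\mu_q(T)+\mu_q(t-T)-q(Y).
\]
We claim that the cover exists if and only if the market has an equilibrium.

$(\Longrightarrow)$ Let $Y$ be $T$-free with $w(Y)=t$, and let $q=\one_{J\setminus Y}$. Then $\mu_q(T)\ge1$, $\mu_q(t-T)\ge0$, and $q(Y)=0$. By Lemma~\ref{lem:transfer}(b), an equilibrium exists.

$(\Longleftarrow)$ Given an equilibrium $(x,p)$, take $Y$ from Lemma~\ref{lem:transfer}(a). If some $S\subseteq Y$ had weight $T$, we would have $\Delta(p,Y)\le p(S)+p(Y\setminus S)-p(Y)=0$. So $Y$ is $T$-free, and the cover exists.

\medskip
Finally, $W_0=O(\ell^5)$ and $r=O(\log\ell)$, so $m=\Theta(\ell)$ and $V=O(m^5\log m)$. Under the Exponential Time Hypothesis, \textsc{Vertex Cover} has no algorithm with running time $2^{o(\nu+|E|)}$~\cite{IPZ01}. This gives the last claim.
\end{proof}

The last bound is optimal up to the constant in the exponent, since one can apply Theorem~\ref{thm:lp} to all $n^m$ allocations.

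The proof also shows why dynamic programming breaks down. All envy-free allocations of the constructed market have the same matrix $(v_i(x_k))_{i,k}$, but only those that encode a vertex cover can be priced. This relies on the definition in~\cite{BHM15,BL16,Aziz15}, under which a buyer accepts any best affordable bundle. Suppose instead that it must be a \emph{cheapest} such bundle, as in Hylland and Zeckhauser~\cite{HZ79}. In another allocation with the same utilities, every bundle then costs at least $1$, and hence exactly $1$. So it suffices to solve one linear program per utility vector, and that variant takes pseudo-polynomial time for fixed $n$.

We turn to approximation. An \emph{approximation scheme} receives a market with rational values in binary and a number $\varepsilon\in(0,1]$. It must return an $\varepsilon$-equilibrium or correctly report that there is no exact equilibrium. It is a PTAS if it runs in polynomial time for each fixed $\varepsilon$, and an FPTAS if its running time is polynomial in $1/\varepsilon$ as well. The following theorem is proved in the appendix.

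\begin{theorem}\label{thm:ptas}
For every fixed number $n\ge3$ of additive buyers there is a PTAS. Unless $\mathrm P=\mathrm{NP}$, there is no FPTAS, even for near-unanimous markets.
\end{theorem}

\section{Precision of Prices}

Our second lower bound needs no complexity assumption. Let $F_1=F_2=1$ and $F_j=F_{j-1}+F_{j-2}$ be the Fibonacci numbers.

\begin{theorem}\label{thm:tokens}
Fix $n\ge3$. For every $\ell\ge3$ there is a near-unanimous market with $n$ additive buyers, $m=8\ell+n+11$ goods, and $V=O(m^7)$, which has an equilibrium, and in which every equilibrium has margin at most $1/F_\ell$. In particular, any denominator of equilibrium prices is at least $F_\ell=2^{\Omega(m)}$.
\end{theorem}
\begin{proof}
We make the prices solve the feasible system
\begin{equation}\label{eq:fib}
\xi_1>0,\qquad \xi_2>0,\qquad \xi_i-\xi_{i-1}-\xi_{i-2}>0\quad(3\le i\le\ell).
\end{equation}
Write its $i$-th inequality as $\sum_j e_{ij}\xi_j>0$. Each variable will be a signed sum of four prices, and the same signed sum of weights will vanish. This lets the weights stay small.

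\medskip\noindent\textsc{Goods and lines.} For each variable $j$ there are four \emph{variable goods} $g_{j,1},\dots,g_{j,4}$. For a function $f$ on goods, put
\[
\xi_j(f)=f(g_{j,1})+f(g_{j,2})-f(g_{j,3})-f(g_{j,4}).
\]
For each inequality $i$ there is a block of four \emph{private goods} $z^i_{13},z^i_{14},z^i_{23},z^i_{24}$. We view them as a matrix with rows labeled $1,2$ and columns labeled $3,4$. These $8\ell$ goods form $J$. For $k\in[4]$, the \emph{line} $L_{i,k}$ consists of:
\begin{itemize}
\item the two private goods of block $i$ whose subscript contains $k$;
\item the goods $g_{j,k}$ with $e_{ij}=1$, and the goods $g_{j,5-k}$ with $e_{ij}=-1$.
\end{itemize}
For every $f\in\mathbb R^J$, the private goods cancel in the identity
\begin{equation}\label{eq:lines}
f(L_{i,1})+f(L_{i,2})-f(L_{i,3})-f(L_{i,4})=\sum_je_{ij}\,\xi_j(f).
\end{equation}
Conversely, suppose $f$ is given on the variable goods, and four line sums consistent with \eqref{eq:lines} are prescribed for block $i$. Then $f(z^i_{13})$ may be chosen freely, the first three lines determine the rest of the block, and the fourth line has the right sum by \eqref{eq:lines}. We call this \emph{completing} the block.

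\medskip\noindent\textsc{Only lines are forced to reach the targets.} Let $\Lambda$ be the set of all $(w,r)\in\mathbb Z^J\times\mathbb Z^4$ such that $\xi_j(w)=0$ and $w(L_{i,k})=r_k$ for all $i,j,k$. By \eqref{eq:lines}, $r_1+r_2=r_3+r_4$ on $\Lambda$. Completing blocks shows that the numbers $w(g_{j,1})$, $w(g_{j,2})$, $w(g_{j,3})$, $w(z^i_{13})$, $r_1$, $r_2$, $r_3$ are free coordinates of $\Lambda$. Every other coordinate is a signed sum of $O(1)$ of them.

We claim that if $S\subseteq J$ satisfies $w(S)=r_k$ on all of $\Lambda$, then $S=L_{i,k}$ for some $i$. We test $S$ on three kinds of elements of $\Lambda$.
\begin{enumerate}
\item Give $(z^i_{13},z^i_{14},z^i_{23},z^i_{24})$ the weights $(1,-1,-1,1)$ in one block, and let all other weights be zero, so that $r=0$. This shows that $S$ meets the block in nothing, a row, a column, or all four goods.
\item Give the weights $(3,4,5,6)$ to every block and zero to the variable goods, so that $r=(7,11,8,10)$. These four numbers are distinct, while a full block, or rows or columns from two blocks, weigh at least $14$. So $S$ has the same private goods as some line $L=L_{i,k}$.
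\item Any integer weights on the variable goods with all $\xi_j(w)=0$ extend to an element of $\Lambda$, and $w(S)=w(L)$ there. Hence, on the four goods of each variable, $\one_S-\one_L$ is a multiple of $(1,1,-1,-1)$. Since $L$ contains at most one of these four goods, at most one entry is negative. So the multiple is zero, and $S=L$.
\end{enumerate}

\noindent\textsc{Choosing small weights.} Consider the pairs $(S,k)$ with $|S|\le5$ where $S$ is none of the lines $L_{i,k}$. There are at most $\Phi=4(|J|+1)^5$ of them. By the claim, each gives a nonzero linear form $w(S)-r_k$ in the free coordinates. The product of these forms is a nonzero polynomial of degree at most $\Phi$, so it is nonzero at some point with free coordinates in $\{0,\dots,\Phi\}$. Let $(w',r')\in\Lambda$ be that point. Its coordinates are $O(\ell^5)$ in absolute value.

Next, let $w^0$ be $2$ on the variable goods. On block $i$, let it be $5-\sum_j|e_{ij}|$, which is at least $2$. Every line has $w^0$-weight $10$. Define
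\[
D=1+\sum_{g\in J}|w'(g)|+\max_k|r'_k|,\qquad w=Dw^0+w',\qquad r_k=10D+r'_k .
\]
Then $(w,r)\in\Lambda$, the weights $w$ are positive, and $W=w(J)=O(\ell^7)$. If $w(S)=r_k$, the choice of $D$ forces both $w^0(S)=10$ and $w'(S)=r'_k$. The first equation gives $|S|\le5$, and the second then makes $S$ one of the lines $L_{i,k}$. Thus the subsets of weight $r_k$ are exactly $L_{1,k},\dots,L_{\ell,k}$.

\medskip\noindent\textsc{The market.} Let $t=W$ and $s=(r_1,\,r_2,\,W-r_3,\,W-r_4)$. This is a weight system, and we apply Lemma~\ref{lem:transfer} to it. The only set of weight $t$ is $J$, and the sets of weight $W-r_k$ are the complements of the lines $L_{i,k}$. Therefore
\begin{equation}\label{eq:delta}
\Delta(q,J)=\min_iq(L_{i,1})+\min_iq(L_{i,2})-\max_iq(L_{i,3})-\max_iq(L_{i,4}).
\end{equation}
Take a solution $\xi$ of \eqref{eq:fib}. Set $q(g_{j,1})=\xi_j$, and let $q$ be zero on the other variable goods. Complete each block so that $q(L_{i,1})=\sum_je_{ij}\xi_j$ and the other three line sums are zero. Then $\Delta(q,J)>0$, so an equilibrium exists.

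Now let $(x,p)$ be any equilibrium, with margin $\sigma$. Lemma~\ref{lem:transfer}(a), \eqref{eq:delta}, and \eqref{eq:lines} give $\sum_je_{ij}\xi_j(p)\ge4\sigma$ for every $i$. By induction, $\xi_j(p)\ge4\sigma F_j$. No price exceeds $1$, so $\xi_\ell(p)\le2$, and hence $\sigma\le1/F_\ell$.
\end{proof}

Together with Theorem~\ref{thm:lp}, this places the worst-case number of bits in the denominator between $\Omega(m)$ and $O(m\log m)$ for three buyers with polynomially bounded values. For two such buyers it is $O(\log m)$. We do not know whether the extra logarithmic factor can occur.

\section{Appendix}

The approximation scheme follows the usual plan of guessing the large goods and grouping the small ones. Budgets must hold exactly, so all errors have to be charged to the utilities.

\medskip\noindent\textbf{Theorem~\ref{thm:ptas}} (restated). \emph{For every fixed number $n\ge3$ of additive buyers there is a PTAS. Unless $\mathrm P=\mathrm{NP}$, there is no FPTAS, even for near-unanimous markets.}

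\begin{proof}
With integer values and $\varepsilon=1/(V+1)$, every $\varepsilon$-equilibrium is exact. An FPTAS would therefore solve the instances of Theorem~\ref{thm:hard} in polynomial time.

For the PTAS, normalize so that $v_i(M)=1$. Put
\[
\eta=\frac{\varepsilon}{3n},\qquad \gamma=\frac{\eta}{4n},\qquad K=(\lfloor1/\gamma\rfloor+1)^n,\qquad \delta=\frac{\eta}{2(nK+K+1)} .
\]
The \emph{size} of good $j$ is $s(j)=\max_iv_i(j)$, so $s(M)\le n$. A good is \emph{large} if its size exceeds $\delta$, and \emph{small} otherwise. The \emph{type} of a small good $j$ is the vector $(\lfloor v_i(j)/(\gamma s(j))\rfloor)_{i\in N}$. There are at most $n/\delta$ large goods and at most $K$ types. List the goods of each type in any order.

\medskip\noindent\textsc{The algorithm.} A \emph{candidate} allocation assigns the large goods arbitrarily and cuts each list into $n$ consecutive, possibly empty, intervals, giving the $k$-th to buyer $k$. There are at most $n^{n/\delta}(m+1)^{nK}$ candidates.

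Let $\hat v_i$ be $v_i$ with each value rounded down to a multiple of $\eta/m$. For each candidate $y$ with $v_i(y_i)\ge1/n-\eta$ for all $i$, look for prices at which each $y_i$ costs $1$ and each $S$ with $\hat v_i(S)>v_i(y_i)+\eta$ costs more than $1$. After scaling by $m/\eta$, the linear program of Theorem~\ref{thm:lp} does this in polynomial time. Return the first pair found. If there is none, report that no equilibrium exists.

In a returned pair, every affordable $S$ satisfies $v_i(S)\le v_i(y_i)+2\eta\le(1+\varepsilon)v_i(y_i)$, because $v_i(y_i)\ge2/(3n)$. It remains to show that some candidate succeeds whenever an equilibrium $(x,p)$ exists.

\medskip\noindent\textsc{The candidate.} Let $\tilde v_i$ agree with $v_i$ on large goods, and let $\tilde v_i(j)=\gamma s(j)\lfloor v_i(j)/(\gamma s(j))\rfloor$ on small goods. On each type, $\tilde v_i$ is a multiple of $s$ with a factor in $[0,1]$. Also, $0\le v_i(z)-\tilde v_i(z)\le\gamma n$ for every fractional bundle $z\in[0,1]^M$.

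Let $X_{\tau k}$ be the set of small goods of type $\tau$ in $x_k$. Place the $k$-th cut in the list of type $\tau$ after the longest prefix of size at most $s(X_{\tau1})+\dots+s(X_{\tau k})$. The resulting intervals $Y_{\tau k}$ satisfy $|s(Y_{\tau k})-s(X_{\tau k})|\le\delta$. Assign the large goods as in $x$. This gives a candidate $y$ with
\begin{equation}\label{eq:own}
v_i(y_i)\ge v_i(x_i)-\gamma n-K\delta\ge1/n-\eta>0 .
\end{equation}

\noindent\textsc{Its prices.} Keep the prices of the large goods. Spread the amount $p(X_{\tau k})$ over each nonempty $Y_{\tau k}$ in proportion to size. Each $y_i$ is nonempty and now costs at most $1$, so we can raise one of its prices until it costs exactly $1$. Call the result $p'$.

Suppose $p'(S)\le1$. Define a fractional bundle $z$ that agrees with $S$ on large goods. Of each good in $X_{\tau k}$, it takes the fraction $s(S\cap Y_{\tau k})/s(Y_{\tau k})$, read as $0$ if $Y_{\tau k}$ is empty. Then $z$ costs at most $1$ at prices $p$, and $\tilde v_i(S)\le\tilde v_i(z)+nK\delta$.

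With the large goods held fixed, the fractional knapsack problem at prices $p$ has an optimal solution with at most one fractional good. Dropping that good loses at most $\delta$ and leaves an affordable set. Since $(x,p)$ is an equilibrium, $v_i(z)\le v_i(x_i)+\delta$. Combining these bounds with \eqref{eq:own},
\begin{align*}
\hat v_i(S)\le v_i(S)&\le v_i(x_i)+\gamma n+(nK+1)\delta\\
&\le v_i(y_i)+2\gamma n+(nK+K+1)\delta=v_i(y_i)+\eta .
\end{align*}
Thus $p'$ passes the test for $y$, and the algorithm returns an $\varepsilon$-equilibrium.
\end{proof}

\end{document}
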